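# Structure and Complexity of the Constraint Qualification for Surrogate Duality

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki and Kuroiwa characterized surrogate strong duality by a constraint qualification, S-CCCQ, which is strictly weaker than the closed cone constraint qualification (CCCQ) of Lagrange duality. We study what this weakening gains and what it costs. For finitely many convex analytic inequalities, over a subset of $\mathbb R^n$ described by such inequalities, S-CCCQ holds if and only if CCCQ holds or one surrogate constraint describes the feasible set. For rational convex quadratic data with a given rational feasible point, CCCQ is decidable in polynomial time. In contrast, S-CCCQ is coNP-complete over polyhedra and $\forall\mathbb R$-complete in general, already for two constraints. For the same data, the number of surrogate constraints needed for strong duality can be found in polynomial time up to an error of one, and removing this error is equally hard. For quadratic semidefinite constraints the dichotomy fails, and S-CCCQ is $\forall\mathbb R$-hard even without a set constraint.

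**Keywords** surrogate duality · constraint qualification · convex quadratic constraints · computational complexity

**Mathematics Subject Classification (2020)** 90C46 · 90C25 · 90C60

## 1 Introduction

A surrogate relaxation replaces the constraints of a problem by a nonnegative combination of them. For quasiconvex objectives, such relaxations are exact under conditions of Slater type; see [1–3]. Suzuki and Kuroiwa [4] found the exact requirement. Their condition S-CCCQ is equivalent to surrogate strong duality for all upper semicontinuous (usc) quasiconvex objectives, and their condition S-BCQ plays the same role for min-max duality with convex objectives. The theory was extended to robust optimization in [5].

S-CCCQ asks whether a union of closed cones is closed, so one would like to replace it by a criterion that can be checked from the data. For the corresponding condition CCCQ of Lagrange duality [6], good criteria exist. They go back to [7, 8] for convex inequalities, and Pataki [9] placed the question for linear semidefinite systems in NP ∩ coNP in the real number model. We know of no such result for S-CCCQ. We also know of no description of the systems that satisfy S-CCCQ but not CCCQ; the example given in [4] is the inequality $x^2\le 0$.

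We answer both questions for analytic inequality systems, the first for quadratic data.

- For convex analytic inequalities over a set described by such inequalities, S-CCCQ and S-BCQ improve on CCCQ only in the trivial way: one fixed surrogate constraint is equivalent to the whole system (Theorem 3.1).
- For convex quadratic data with a given feasible point, recognizing this case is intractable, although CCCQ is decidable in polynomial time (Theorem 4.1). Hence the characterization in [4] cannot be improved to a polynomial time test unless P = NP, even for two constraints over a cube.
- The difficulty is worth exactly one constraint. The number of surrogate constraints needed for strong duality is $s$ or $s+1$, where $s$ is computable in polynomial time for such quadratic data (Theorems 3.2 and 4.1).

Several ingredients are known. The reduction step that we use is facial reduction [10], and $s$ is a variant of the degree of singularity of Wang and Pang [11]. Propositions 3.1 and 4.1 adapt the methods of [7, 8], and we prove them for completeness. Duals with several surrogate constraints appear in [12, 13], and the hardness of containment in a convex quadratic set is classical [14].

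Section 2 collects notation and earlier results. Section 3 describes the structure of S-CCCQ for analytic systems, and Section 4 determines its complexity for quadratic ones. Section 5 compares these systems with smooth and semidefinite systems, for which the structure is different.

## 2 Preliminaries

Let $C\subset\mathbb R^n$ be closed and convex, let $K\subset\mathbb R^m$ be a closed convex cone with positive polar cone $K^+$, and let $g:\mathbb R^n\to\mathbb R^m$ be continuous and $K$-convex. We assume that $A:=C\cap g^{-1}(-K)$ is nonempty. For $\lambda\in K^+$ we write $\lambda g$ for $\langle\lambda,g(\cdot)\rangle$, and we put
$$B_\lambda:=\{x\in C\mid \lambda g(x)\le 0\}.$$
We call $\lambda$ a *surrogate multiplier* for $f$ if $\inf_{B_\lambda}f=\inf_A f$, and a *Lagrange multiplier* if $\inf_C(f+\lambda g)=\inf_A f$. Every Lagrange multiplier is a surrogate multiplier.

The conditions CCCQ and S-CCCQ require, respectively, the closedness of
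$$\bigcup_{\lambda\in K^+}\operatorname{epi}(\lambda g)^*+\operatorname{epi}\delta_C^*\qquad\text{and}\qquad\bigcup_{\lambda\in K^+}\operatorname{cl}\big[\operatorname{cone}\operatorname{epi}(\lambda g)^*+\operatorname{epi}\delta_C^*\big].$$
We use them only through the following results, in which $N_S(x)$ is the normal cone of $S$ at $x$.

**Theorem 2.1**

*(i)* [6] *CCCQ holds if and only if every linear function bounded below on $A$ has a Lagrange multiplier.*

*(ii)* [4, Theorem 3.1] *S-CCCQ holds if and only if every linear function has a surrogate multiplier, and if and only if every usc quasiconvex function has one.*

*(iii)* [4, Proposition 4.1] *S-BCQ holds at $x\in A$ if and only if $N_A(x)=\bigcup_{\lambda\in K^+}N_{B_\lambda}(x)$.*

*(iv)* [4, Proposition 5.1] *CCCQ implies S-CCCQ, and S-CCCQ implies S-BCQ, that is, S-BCQ at every point of $A$.*

We also use Slater's theorem [15, Theorem 28.2]. A program with finite convex data and finite value has a Lagrange multiplier if some feasible point satisfies all inequalities strictly. If there is no set constraint, affine equations are allowed, and affine inequalities need not be strict.

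If $S$ is closed and convex and $A\subset S\subset C$, then replacing $C$ by $S$ does not change $A$. We then speak of multipliers and constraint qualifications *over $S$*. Define
$$\Lambda(S):=\{\lambda\in K^+\mid \lambda g\ge 0\text{ on }S\},\qquad S^+:=\{x\in S\mid \lambda g(x)=0\ \text{for all }\lambda\in\Lambda(S)\}.$$
Clearly $A\subset S^+$. Fix $\lambda_S$ in the relative interior of the convex cone $\Lambda(S)$. For each $\lambda\in\Lambda(S)$ we have $\lambda_S-\varepsilon\lambda\in\Lambda(S)$ for small $\varepsilon>0$. Hence
$$S^+=\{x\in S\mid \lambda_S g(x)\le 0\}. \tag{1}$$
We write $V(S)$ for the subspace of all $w$ such that $\langle w,\cdot\rangle$ is constant on $S$.

Complexity refers to the Turing model. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements. One has $\mathrm{coNP}\subset\forall\mathbb R\subset\mathrm{PSPACE}$; see [16].

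## 3 Structure of the Constraint Qualification for Surrogate Duality

**Definition 3.1** An *analytic convex set* is a nonempty set defined by finitely many inequalities $h_j\le 0$, with $h_j:\mathbb R^n\to\mathbb R$ convex and real analytic. The system is *analytic* if $K=\mathbb R^m_+$, each $g_i$ is convex and real analytic, and $C$ is an analytic convex set.

Convex polynomial inequalities over a polyhedron are an example. Throughout this section the system is analytic. Then $A$ is an analytic convex set, and so is $C^+$ by (1). For $x\in A$ put
$$L(x):=N_C(x)+\operatorname{cone}\{\nabla g_i(x)\mid g_i(x)=0\}.$$

**Proposition 3.1** *The following statements hold.*

*(i) Let $S=\{h_j\le 0,\ j\in J\}$ be an analytic convex set, and let $J_0$ be the set of $j$ with $h_j\equiv0$ on $S$. Then $S=\{z\in\operatorname{aff}S\mid h_j(z)\le0,\ j\notin J_0\}$, and some point of $S$ satisfies these inequalities strictly. For $x\in S$,*
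$$N_S(x)=V(S)+\operatorname{cone}\{\nabla h_j(x)\mid j\notin J_0,\ h_j(x)=0\},$$
*and $\nabla h_j(x)\in V(S)$ for $j\in J_0$. In particular, $L(x)$ is a closed cone for each $x\in A$.*

*(ii) If $x\in A$, $u\in N_A(x)$, and $-\langle u,\cdot\rangle$ has a Lagrange multiplier, then $u\in L(x)$.*

*(iii) For any fixed $x\in A$, CCCQ holds if and only if $V(A)\subset L(x)$.*

*Proof* (i) If $j\in J_0$, then $h_j$ vanishes on a relatively open subset of $\operatorname{aff}S$. By analyticity it vanishes on $\operatorname{aff}S$, so its gradient at $x$ lies in $V(S)$. Each remaining $h_j$ is negative at some point of $S$, and the average of these points makes all of them negative. Slater's theorem gives the formula for $N_S(x)$. Thus $L(x)$ is finitely generated, hence closed.

(ii) Suppose that $-\langle u,z\rangle+\lambda g(z)\ge-\langle u,x\rangle$ for all $z\in C$. Taking $z=x$ gives $\lambda g(x)=0$. So $\lambda$ is supported on the constraints active at $x$, and $x$ minimizes the left-hand side over $C$. Therefore $u\in\nabla(\lambda g)(x)+N_C(x)\subset L(x)$.

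(iii) Necessity follows from (ii), because $V(A)\subset N_A(x)$. Conversely, let $V(A)\subset L(x)$, and let $\alpha=\inf_A\langle v,\cdot\rangle$ be finite. Apply Slater's theorem to the description of $A$ given by (i), and drop the terms that come from the inequalities defining $C$, which are nonpositive on $C$. We obtain $\mu\in\mathbb R^m_+$ and $w\in V(A)$ such that
$$\langle v,z\rangle+\mu g(z)+\langle w,z-x\rangle\ge\alpha\qquad(z\in C).$$
Write $w=w_0+\sum_i a_i\nabla g_i(x)$, where $w_0\in N_C(x)$ and $a\ge0$ is supported on the active constraints. By convexity, $\langle w,z-x\rangle\le ag(z)$ for $z\in C$. Hence $\mu+a$ is a Lagrange multiplier. □

The next theorem identifies the analytic systems for which surrogate duality improves on Lagrange duality.

**Theorem 3.1** *Let the system be analytic. Then S-BCQ holds at $x\in A$ if and only if CCCQ holds or $N_A(x)=N_{C^+}(x)$. Moreover, the following are equivalent:*

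*(i) S-CCCQ holds;*

*(ii) S-BCQ holds;*

*(iii) CCCQ holds or $A=C^+$;*

*(iv) CCCQ holds or $A=B_\lambda$ for some $\lambda\in\mathbb R^m_+$.*

*Proof* In the first assertion, sufficiency follows from Theorem 2.1 and (1). For necessity, suppose that S-BCQ holds at $x$ and that CCCQ fails.

Let $u\in N_A(x)$, and choose $\lambda$ with $u\in N_{B_\lambda}(x)$. If $\lambda\in\Lambda(C)$, then $C^+\subset B_\lambda$, so $u\in N_{C^+}(x)$. Otherwise the single inequality $\lambda g\le0$ has a Slater point in $C$. Then some multiple of $\lambda$ is a Lagrange multiplier for $-\langle u,\cdot\rangle$, and $u\in L(x)$ by Proposition 3.1(ii). Thus
$$N_A(x)\subset L(x)\cup N_{C^+}(x). \tag{2}$$
The function $\lambda_Cg$ vanishes on $C^+$. So Proposition 3.1(i), applied to the description (1), gives
$$N_{C^+}(x)\subset V(C^+)+N_C(x).$$
If $V(C^+)\subset L(x)$, this inclusion and (2) give $V(A)\subset N_A(x)\subset L(x)$. Then CCCQ holds by Proposition 3.1(iii), contrary to our assumption. Hence there is $w\in V(C^+)\setminus L(x)$.

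Now take any $u\in N_A(x)$. Since $V(C^+)\subset V(A)$, we have $u+\tau w\in N_A(x)$ for all $\tau$. Since $L(x)$ is a closed cone that does not contain $w$, we have $u+\tau w\notin L(x)$ for large $\tau$. By (2), $u+\tau w\in N_{C^+}(x)$. Also $-\tau w\in V(C^+)\subset N_{C^+}(x)$, so $u\in N_{C^+}(x)$. This proves $N_A(x)\subset N_{C^+}(x)$, and the reverse inclusion follows from $A\subset C^+$.

The implications (iii) ⇒ (iv) ⇒ (i) ⇒ (ii) follow from (1) and Theorem 2.1. Assume (ii), and suppose that CCCQ fails. Let $y\in C^+$, and let $x$ be the nearest point to $y$ in $A$. Then $y-x\in N_A(x)=N_{C^+}(x)$, so $\langle y-x,y-x\rangle\le0$. Thus $y\in A$, and (iii) holds. □

When S-CCCQ fails, duality can be restored by keeping more than one surrogate constraint.

**Definition 3.2** Let $\kappa$ be the least $k\ge1$ such that, for every usc quasiconvex $f$, there are $\mu^1,\dots,\mu^k\in\mathbb R^m_+$ with
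$$\inf_A f=\inf\{f(x)\mid x\in C,\ \mu^lg(x)\le0,\ l=1,\dots,k\}. \tag{3}$$
Put $S_0:=C$ and $S_{j+1}:=S_j^+$. Let $s$ be the least $j$ such that CCCQ holds over $S_j$.

Thus $\kappa\le m$, and S-CCCQ means $\kappa=1$. To see that $s$ is well defined we use the usual stopping criterion of facial reduction.

**Lemma 3.1** *Let $S$ be convex, and let $\psi_1,\dots,\psi_k$ be finite convex functions. Suppose that $\theta\psi\equiv0$ on $S$ whenever $\theta\in\mathbb R^k_+$ and $\theta\psi\ge0$ on $S$. If $\alpha=\inf\{\langle v,x\rangle\mid x\in S,\ \psi(x)\le0\}$ is finite, then $\langle v,\cdot\rangle+\theta\psi\ge\alpha$ on $S$ for some $\theta\in\mathbb R^k_+$.*

*Proof* Choose $\theta^*\ge0$ with $\theta^*\psi\equiv0$ on $S$ and with the largest possible support $I$. Each $\psi_l$ with $l\in I$ is affine on $S$. Hence
$$p(u):=\inf\{\langle v,x\rangle\mid x\in S,\ \psi_l(x)=u_l\ (l\in I),\ \psi_l(x)\le u_l\ (l\notin I)\}$$
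is convex. Also $p(0)=\alpha$, and $\langle\theta^*,\cdot\rangle$ vanishes on $T:=\operatorname{dom}p$.

Suppose that $\langle\theta,\cdot\rangle\ge0$ on $T$. Then $\theta_l\ge0$ for $l\notin I$, so $\theta':=\theta+\tau\theta^*\ge0$ for large $\tau$. Since $\psi(S)\subset T$, we have $\theta'\psi\ge0$ on $S$. By hypothesis $\theta'\psi\equiv0$ on $S$, and so $\theta'$ is supported in $I$. Therefore $\langle\theta,\cdot\rangle$ vanishes on $T$.

It follows that $0$ is a relative interior point of $T$, so $p$ has a subgradient $-\theta$ at $0$. Then $\theta_l\ge0$ for $l\notin I$, and $\langle v,\cdot\rangle+\theta\psi\ge\alpha$ on $S$. Adding a large multiple of $\theta^*$ makes $\theta$ nonnegative. □

If $S_{j+1}=S_j$, the lemma shows that CCCQ holds over $S_j$. If $S_{j+1}\ne S_j$, then $\dim S_{j+1}<\dim S_j$, because the analytic function $\lambda_{S_j}g$ vanishes on $S_{j+1}$ but not on all of $S_j$. Hence $s\le n$.

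**Theorem 3.2** *Let the system be analytic. If $s\ge1$ and $S_s=A$, then $\kappa=s$. In all other cases $\kappa=s+1$.*

*Proof* By (1), the set $S_s$ is cut out of $C$ by $s$ surrogate constraints. Since S-CCCQ holds over $S_s$, one more constraint suffices for each $f$. This gives both upper bounds.

For the lower bounds, let $k=\kappa$. We claim that S-CCCQ holds over $S_{k-1}$. Let $f$ be linear with $\alpha=\inf_Af$ finite, choose $\mu^1,\dots,\mu^k$ as in (3), and put $\psi_l:=\mu^lg$. For every $j$, the infimum of $f$ over $S_j\cap\{\psi\le0\}$ is $\alpha$. Let $r_j\le k$ be the dimension of the span of the restrictions of $\psi_1,\dots,\psi_k$ to $S_j$.

If Lemma 3.1 applies to $\psi$ on some $S_j$ with $j\le k-1$, then $f$ has a Lagrange multiplier over $S_j$, and hence over $S_{k-1}$. Otherwise, for each $j\le k-1$, some $\theta\psi$ with $\theta\ge0$ is nonnegative and not identically zero on $S_j$. This function vanishes on $S_{j+1}$, so $r_{j+1}<r_j$. Then $r_k=0$, which gives $\inf_{S_k}f=\alpha$. In this case $\lambda_{S_{k-1}}$ is a surrogate multiplier over $S_{k-1}$. The claim follows.

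Now apply Theorem 3.1 over $S_{k-1}$. Either CCCQ holds over $S_{k-1}$, and then $k\ge s+1$, or $S_k=A$. In the second case CCCQ holds over $S_k$ with zero multipliers, so $k\ge s$, and $k=s$ is possible only if $s\ge1$ and $S_s=A$. □

## 4 Complexity of the Constraint Qualification for Surrogate Duality

**Definition 4.1** A *quadratic system* is an analytic system with $C=\{h_j\le0,\ j=1,\dots,p\}$ and
$$g_i(x)=\langle x,Q_ix\rangle+\langle b_i,x\rangle+\beta_i,\qquad h_j(x)=\langle x,R_jx\rangle+\langle c_j,x\rangle+\gamma_j,$$
where the data are rational, the matrices are positive semidefinite, and $0\in A$.

Up to translation, the last condition says that a rational feasible point is part of the input. It separates our question from the feasibility problem. A constraint is called *active* if it vanishes at $0$.

**Proposition 4.1** *For a quadratic system, one can compute in polynomial time the number $s$, subspaces $W_j$ with $S_j=C\cap W_j$ for $j\le s+1$, and finite sets of generators of the cones $N_A(0)$ and $N_{C^+}(0)$.*

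*Proof* Call a subspace *elementary* if it is the common kernel of some of the $Q_i$, $R_j$, $\langle b_i,\cdot\rangle$ and $\langle c_j,\cdot\rangle$. Only elementary subspaces occur below, so all the linear programs that we solve have polynomial size.

*Step 1: computing $V$.* Let $T=W\cap\{\varphi_l\le0\text{ for all }l\}$, where $W$ is elementary and the $\varphi_l(x)=\langle x,M_lx\rangle+\langle a_l,x\rangle+\varphi_l(0)$ are some of the input functions. Consider the active $\varphi_l$ that are not identically zero on $W$. By linear programming, look for a nonzero $\theta\ge0$, supported on their indices, with $\sum_l\theta_la_l\in W^\perp$.

If there is none, Gordan's theorem gives $d\in W$ with $\langle a_l,d\rangle<0$ for all these $l$. Then $T$ has nonempty interior in $W$, and $V(T)=W^\perp$.

If $\theta$ exists, then for $x\in T$,
$$0\ge\sum_l\theta_l\varphi_l(x)=\sum_l\theta_l\langle x,M_lx\rangle\ge0.$$
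So $M_lx=0$ and $\langle a_l,x\rangle=0$ whenever $\theta_l>0$. Add these equations to $W$, which leaves $T$ unchanged, and repeat. Each round makes another $\varphi_l$ vanish on $W$, so there are at most $m+p$ repetitions.

This computes $V(A)$, and $V(C\cap W)$ for every elementary $W$. Proposition 3.1(i) then gives generators of the normal cones of these sets at $0$.

*Step 2: testing CCCQ.* Let $S=C\cap W\supset A$. By Proposition 3.1, CCCQ holds over $S$ if and only if
$$V(A)\subset V(S)+\operatorname{cone}\{b_i,\,c_j\mid g_i,\,h_j\text{ active}\}.$$
This is checked by one linear program for each of $\pm w$, where $w$ runs through a basis of $V(A)$.

*Step 3: computing $S^+$.* A vector $\lambda\ge0$ lies in $\Lambda(S)$ if and only if it is supported on active constraints and $-\sum_i\lambda_ib_i\in N_S(0)$. The latter means that
$$\sum_i\lambda_ib_i+\sum_j\mu_jc_j\in V(S)$$
for some $\mu\ge0$ supported on active constraints. By linear programming, find the sets $I$ and $J$ of indices at which $\lambda$ and $\mu$, respectively, can be positive in such a pair. For any such pair and any $x\in S$,
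$$\lambda g(x)=\sum_i\lambda_i\langle x,Q_ix\rangle-\sum_j\mu_j\langle c_j,x\rangle .$$
Here $\langle c_j,x\rangle\le h_j(x)\le0$ for active $h_j$, so no cancellation occurs. Therefore
$$S^+=\{x\in S\mid Q_ix=0\ (i\in I),\ \langle c_j,x\rangle=0\ (j\in J)\}. \tag{4}$$
This is again the intersection of $C$ with an elementary subspace. Since $s\le n$, alternating Steps 2 and 3 takes polynomial time. □

For the lower bounds we need the following form of the containment problem.

**Proposition 4.2** *Let $h_1,\dots,h_p$ and $q$ be rational convex quadratic functions that are negative at $0$, with $p\ge1$ and $q$ nonconstant. Put $P=\{h_j\le0,\ j=1,\dots,p\}$. Deciding whether $q\le0$ on $P$ is $\forall\mathbb R$-hard. It is coNP-hard when $P$ is a cube $[-1,1]^N$.*

*Proof* Given a graph on $N$ vertices with edge set $E\neq\emptyset$ and an integer $r\ge1$, put
$$q(x)=\sum_{ij\in E}(x_i-x_j)^2-4r.$$
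The maximum of $q$ over the cube is attained at a vertex. So $q\le0$ on the cube if and only if no cut has more than $r$ edges, and this is coNP-hard to decide [17].

Next, it is $\exists\mathbb R$-hard to decide whether given rational quadratic forms $\pi_a(z)$ can all be positive at one point. Indeed, realizability of a simple order type of points in the plane is $\exists\mathbb R$-complete [18, 19] (see also [16]). It prescribes the strict signs of orientation determinants, which are quadratic forms in the coordinates.

Using $4z_iz_j=(z_i+z_j)^2-(z_i-z_j)^2$, write $\pi_a(z)=\sum_{l=1}^Ne_{al}\,\ell_l(z)^2$ with linear forms $\ell_l$. Put $M=1+\max|e_{al}|$. In the variables $(z,y,\varepsilon)$, define
$$P:\quad \ell_l(z)^2\le y_l\ \text{ for all }l,\qquad M\varepsilon\le\sum_le_{al}y_l\ \text{ for all }a,$$
and
$$q:=\varepsilon-\delta,\qquad\text{where}\quad\delta:=\sum_l\big(y_l-\ell_l(z)^2\big).$$
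The function $q$ is convex, and $\delta\ge0$ on $P$.

If all $\pi_a(z)$ are positive, take $y_l=\ell_l(z)^2$ and $\varepsilon=\min_a\pi_a(z)/M$. This is a point of $P$ with $q>0$. Conversely, at a point of $P$ with $q>0$ we have $\pi_a(z)\ge M\varepsilon-M\delta>0$ for all $a$.

Finally, the point $z=0$, $y_l=1$, $\varepsilon=-N-1$ satisfies the inequalities of $P$ strictly and has $q<0$. We translate it to the origin. □

**Theorem 4.1** *For quadratic systems, the following statements hold.*

*(i) CCCQ, and S-BCQ at $0$, are decidable in polynomial time. An integer $s$ with $\kappa\in\{s,s+1\}$ is computable in polynomial time.*

*(ii) S-CCCQ is decidable in polynomial time if there are no $h_j$, so that $C=\mathbb R^n$. The same holds if all $h_j$ and all but one of the $g_i$ are affine.*

*(iii) If all $h_j$ are affine, deciding S-CCCQ is coNP-complete. It is coNP-hard already when $C$ is a cube and $m=2$.*

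*(iv) In general, deciding S-CCCQ is $\forall\mathbb R$-complete. It is $\forall\mathbb R$-hard already when $m=2$.*

*Statements (ii)–(iv) also hold for S-BCQ. For each fixed $k\ge1$, statements (iii) and (iv) hold for the question whether $\kappa\le k$, with $m=k+1$ in place of $m=2$.*

*Proof* By Theorem 3.1, S-CCCQ and S-BCQ are equivalent, and both mean $\kappa\le1$.

(i) This follows from Proposition 4.1 and Theorems 3.1 and 3.2. Indeed, CCCQ means $s=0$, and two finitely generated cones can be compared by linear programming.

(ii) Test CCCQ first. If it fails, we must decide whether every $g_i$ is nonpositive on $C^+$. If $C=\mathbb R^n$, then $C^+$ is a subspace by (4). So this happens exactly when every $Q_i$ and every $\langle b_i,\cdot\rangle$ vanishes on $C^+$.

In the second case, let $g_1$ be the only constraint that may be nonaffine. Since CCCQ fails, Slater's theorem shows that $g_1\ge0$ on the polyhedron defined by all the other constraints. A Lagrange multiplier for minimizing $g_1$ over that polyhedron gives $\lambda\in\Lambda(C)$ with $\lambda_1=1$. By (4), $g_1$ is affine on the polyhedron $C^+$, so linear programming completes the test.

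*Upper bounds in (iii) and (iv).* Compute $s$. By Theorem 3.2, the question whether $\kappa\le k$ is settled unless $k=s$. In that case it asks whether every $g_i$ is nonpositive on $S_s$. This is a universal sentence of polynomial size, so the problem lies in $\forall\mathbb R$.

If all $h_j$ are affine, then $S_s=\operatorname{conv}U+\operatorname{cone}D$, where each vector of the finite sets $U$ and $D$ has polynomial size [20, Theorem 10.2]. If $Q_id=0$ and $\langle b_i,d\rangle\le0$ for all $d\in D$, then $g_i$ attains its maximum over $S_s$ on $U$. Otherwise $g_i(\tau d)>0$ for some $d\in D$ and some positive integer $\tau$ of polynomial size, and $\tau d\in S_s$ because $0\in S_s$. So a violation always has a rational witness of polynomial size, and the problem lies in coNP.

*Lower bounds.* Take $P$ and $q$ from Proposition 4.2. On $C=P\times[-1,1]^k$, with variables $(x,t)$, consider
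$$g_1=t_1^2,\qquad g_l=t_l^2-t_{l-1}\quad(2\le l\le k),\qquad g_{k+1}=q(x).$$
Then $A=(P\cap\{q\le0\})\times\{0\}$. We show by induction that
$$S_j=C\cap\{t_1=\dots=t_j=0\}\qquad(0\le j\le k).$$
Let $j<k$ and $\lambda\in\Lambda(S_j)$. Evaluation at the origin gives $\lambda_{k+1}=0$. The linear terms in $t_{j+1},\dots,t_{k-1}$ must vanish, so $\lambda_{j+2}=\dots=\lambda_k=0$. Hence $\lambda g=\lambda_{j+1}t_{j+1}^2$ on $S_j$. Any $\lambda_{j+1}\ge0$ is possible, which completes the induction.

The objective $t_k$ has no Lagrange multiplier over $S_{k-1}$. Such a multiplier would have $\lambda_{k+1}=0$, and would give $t_k+\lambda_kt_k^2\ge0$ on $[-1,1]$. Thus CCCQ fails over $S_0,\dots,S_{k-1}$. It holds over $S_k$, where $g_1,\dots,g_k$ vanish and $q$ has a Slater point.

So $s=k$. By Theorem 3.2, $\kappa\le k$ if and only if $S_k=A$, that is, if and only if $q\le0$ on $P$. Proposition 4.2 gives the lower bounds. □

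**Remark 4.1** Unless NP = coNP, no condition equivalent to S-CCCQ admits certificates that can be checked in polynomial time, even for two convex quadratic constraints over a cube. By (ii), two is the least number of nonaffine constraints for which the hardness over polyhedra can occur, unless P = NP. The feasible point in Definition 4.1 is needed only for the upper bounds.

## 5 Comparisons with Other Constraint Systems

We say that a system is *of the third kind* if it satisfies S-CCCQ, fails CCCQ, and has $A\ne B_\lambda$ for every $\lambda\in K^+$. By Theorem 3.1, no analytic system is of the third kind. We now show that analyticity cannot be weakened to smoothness, and that $\mathbb R^m_+$ cannot be replaced by an arbitrary cone.

**Example 5.1** Let $\phi:\mathbb R\to\mathbb R$ be convex and $C^\infty$, zero on $(-\infty,0]$ and positive elsewhere. On $C=\mathbb R^2$, with $K=\mathbb R^3_+$, take
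$$g_1=\phi(x_1)+\phi(x_1+x_2),\qquad g_2=x_2,\qquad g_3=x_1+x_2 .$$
Then $A=-\mathbb R^2_+$, and $-\langle u,\cdot\rangle$ is bounded below on $A$ exactly when $u\ge0$. If $u_1\ge u_2\ge0$, then $(1,0,0)$ is a surrogate multiplier. If $u_2\ge u_1\ge0$, then $(0,u_2-u_1,u_1)$ is one. So S-CCCQ holds.

CCCQ fails, since $(1,0)$ is not in the cone generated by the gradients at $0$. If $(\lambda_2,\lambda_3)\ne0$, then the boundary of $B_\lambda$ is smooth at $0$. Otherwise $B_\lambda$ contains $(-1,1)$. In neither case is $B_\lambda=A$, so the system is of the third kind.

For semidefinite constraints, systems of the third kind exist with quadratic data, and they are hard to recognize. Let $\mathbb S^2_+$ be the cone of positive semidefinite $2\times2$ matrices.

**Theorem 5.1** *Let $h_1,\dots,h_p$, $q$ and $P$ be as in Proposition 4.2, on $\mathbb R^N$. Put $C=\mathbb R^N\times\mathbb R$, $K=(\mathbb S^2_+)^p\times\mathbb R_+$, and*
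$$g(x,t)=\left(\begin{pmatrix}h_1(x)&t\\ t&t^2\end{pmatrix},\dots,\begin{pmatrix}h_p(x)&t\\ t&t^2\end{pmatrix},\ q(x)\right).$$
*Then CCCQ fails, and no $B_\lambda$ equals $A$. S-CCCQ holds if and only if $q\le0$ on $P$. Consequently, deciding S-CCCQ for quadratic semidefinite constraints is $\forall\mathbb R$-hard, even without a set constraint and with the origin feasible.*

*Proof* We have $A=(P\cap\{q\le0\})\times\{0\}$ and $K^+=K$. For $\lambda=(Z^1,\dots,Z^p,\rho)\in K$,
$$\lambda g(x,t)=\sum_ja_jh_j(x)+\rho q(x)+2bt+ct^2,$$
where $a_j=Z^j_{11}\ge0$, $b=\sum_jZ^j_{12}$ and $c=\sum_jZ^j_{22}\ge0$. So $g$ is $K$-convex. Moreover, $a=0$ implies $b=0$.

If $\lambda g(0,0)\ge0$, then $a=0$ and $\rho=0$, so $\lambda g=ct^2$. It follows that the objective $t$ has no Lagrange multiplier. It also follows that each $B_\lambda$ either has an interior point or contains $\mathbb R^N\times\{0\}$. Since $q$ is convex and nonconstant, it is positive somewhere, so $B_\lambda\ne A$ in both cases.

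Suppose that $q\le0$ on $P$. Let $f=\langle v,x\rangle+wt$, with $\alpha=\inf_Af$ finite. If $v=0$, the surrogate constraint $t^2\le0$ is exact. If $v\ne0$, Slater's theorem gives $a\ge0$ with $\langle v,\cdot\rangle+\sum_ja_jh_j\ge\alpha$ on $\mathbb R^N$. Necessarily $a\ne0$, say $a_1>0$. Take
$$Z^1=\begin{pmatrix}a_1&-w/2\\-w/2&w^2/(4a_1)\end{pmatrix},\qquad Z^j=\begin{pmatrix}a_j&0\\0&0\end{pmatrix}\quad(j\ge2),\qquad\rho=0 .$$
Then $f+\lambda g\ge\alpha$ everywhere. Hence S-CCCQ holds.

Suppose now that $q(y)>0$ for some $y\in P$. The open segment from $0$ to $y$ contains a point $\bar x$ with $q(\bar x)=0$ and all $h_j(\bar x)<0$. Also $\nabla q(\bar x)\ne0$, because $q(0)<0$. The function
$$f(x,t)=-\langle\nabla q(\bar x),x\rangle+t$$
attains its minimum over $A$ at $(\bar x,0)$. If $\lambda$ were a surrogate multiplier, this point would minimize $f$ over $B_\lambda$. There are three cases.

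- If $a\ne0$, then $(\bar x,0)$ is an interior point of $B_\lambda$, which is impossible.
- If $a=0$ and $\rho=0$, then $B_\lambda\supset\mathbb R^N\times\{0\}$, on which $f$ is unbounded below.
- If $a=0$ and $\rho>0$, then $\lambda g=\rho q+ct^2$ has a Slater point. So $-\nabla f$ is a multiple of $\nabla(\lambda g)(\bar x,0)$. But the $t$-components of these vectors are $-1$ and $0$.

Hence S-CCCQ fails. The last assertion follows from Proposition 4.2. □

Systems of the third kind are nevertheless fragile. By the *square* of a system we mean the constraints $g(x)\in-K$ and $g(x')\in-K$ over $C\times C$.

**Proposition 5.1** *For any system as in Section 2, the square satisfies S-CCCQ if and only if the system satisfies CCCQ or $A=B_\lambda$ for some $\lambda\in K^+$.*

*Proof* Under CCCQ, Lagrange multipliers for the two copies form a Lagrange multiplier for the square. Suppose that $A=B_\lambda$. If $\lambda\in\Lambda(C)$, the multiplier $(\lambda,\lambda)$ describes $A\times A$. If $\lambda\notin\Lambda(C)$, then CCCQ holds by Slater's theorem.

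Conversely, let the square satisfy S-CCCQ, and let CCCQ fail. Choose a linear function $v$ with $\alpha=\inf_Av$ finite and with no Lagrange multiplier. Let $w$ be any linear function with $\beta=\inf_Aw$ finite, and let $(\lambda,\mu)$ be a surrogate multiplier for $v(x)+w(x')$.

If $\lambda g(x)+\mu g(x')$ were negative somewhere on $C\times C$, Slater's theorem would give $\tau\ge0$ with
$$\inf_C(v+\tau\lambda g)+\inf_C(w+\tau\mu g)=\alpha+\beta .$$
The two terms are at most $\alpha$ and $\beta$, so $\tau\lambda$ would be a Lagrange multiplier for $v$. Therefore $\inf_C\lambda g+\inf_C\mu g\ge0$. Both infima are nonpositive, so $\lambda,\mu\in\Lambda(C)$.

The surrogate feasible set thus contains $C^+\times C^+$, which forces $\inf_{C^+}w=\beta$. Since $w$ was arbitrary, the separation theorem gives $A=C^+=B_{\lambda_C}$. □

## 6 Conclusion

For analytic systems, the conditions of Suzuki and Kuroiwa add to CCCQ exactly the case in which one surrogate constraint describes the feasible set. For quadratic systems this added case accounts for all of the computational difficulty. Table 1 summarizes Theorem 4.1.

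| quadratic system with $0\in A$ | CCCQ | S-BCQ at $0$ | S-CCCQ, S-BCQ |
|---|---|---|---|
| $C=\mathbb R^n$ | P | P | P |
| $C$ polyhedral, at most one nonaffine $g_i$ | P | P | P |
| $C$ polyhedral | P | P | coNP-complete |
| $C$ given by convex quadratic inequalities | P | P | $\forall\mathbb R$-complete |

**Table 1**

For semidefinite constraints we have proved only a lower bound. We do not know which cones $K$ admit quadratic systems of the third kind.

## References

1. Luenberger, D. G.: Quasi-convex programming. SIAM J. Appl. Math. **16**, 1090–1095 (1968)
2. Greenberg, H. J., Pierskalla, W. P.: Surrogate mathematical programming. Oper. Res. **18**, 924–939 (1970)
3. Penot, J. P., Volle, M.: Surrogate programming and multipliers in quasi-convex programming. SIAM J. Control Optim. **42**, 1994–2003 (2004)
4. Suzuki, S., Kuroiwa, D.: Necessary and sufficient constraint qualification for surrogate duality. J. Optim. Theory Appl. **152**, 366–377 (2012)
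5. Suzuki, S., Kuroiwa, D., Lee, G. M.: Surrogate duality for robust optimization. European J. Oper. Res. **231**, 257–262 (2013)
6. Jeyakumar, V.: Constraint qualifications characterizing Lagrangian duality in convex optimization. J. Optim. Theory Appl. **136**, 31–41 (2008)
7. Abrams, R. A., Kerzner, L.: A simplified test for optimality. J. Optim. Theory Appl. **25**, 161–170 (1978)
8. Wolkowicz, H.: Geometry of optimality conditions and constraint qualifications: the convex case. Math. Program. **19**, 32–60 (1980)
9. Pataki, G.: Bad semidefinite programs: they all look the same. SIAM J. Optim. **27**, 146–172 (2017)
10. Borwein, J. M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530 (1981)
11. Wang, T., Pang, J.-S.: Global error bounds for convex quadratic inequality systems. Optimization **31**, 1–12 (1994)
12. Glover, F.: Surrogate constraint duality in mathematical programming. Oper. Res. **23**, 434–451 (1975)
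13. Müller, B., Muñoz, G., Gasse, M., Gleixner, A., Lodi, A., Serrano, F.: On generalized surrogate duality in mixed-integer nonlinear programming. Math. Program. **192**, 89–118 (2022)
14. Freund, R. M., Orlin, J. B.: On the complexity of four polyhedral set containment problems. Math. Program. **33**, 139–145 (1985)
15. Rockafellar, R. T.: Convex Analysis. Princeton University Press, Princeton (1970)
16. Matoušek, J.: Intersection graphs of segments and $\exists\mathbb R$. arXiv:1406.2636 (2014)
17. Garey, M. R., Johnson, D. S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoret. Comput. Sci. **1**, 237–267 (1976)
18. Mnëv, N. E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Topology and Geometry, Rohlin Seminar. Lecture Notes in Mathematics, Vol. 1346, 527–543. Springer, Berlin (1988)
19. Shor, P. W.: Stretchability of pseudolines is NP-hard. In: Applied Geometry and Discrete Mathematics. DIMACS Series, Vol. 4, 531–554. American Mathematical Society, Providence (1991)
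20. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
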